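# Near-Optimal Regret in Bilateral Trade Needs Near-Linear Memory against an Adaptive Smooth Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker who repeatedly posts truthful mechanisms to a seller and a buyer can earn nearly the profit of the best fixed mechanism: Di Gregorio, Dütting, Fusco and Schwiegelshohn obtain $\tilde O(\sqrt T)$ regret when the valuations are $\sigma$-smooth. We ask how far the memory of such a broker can be reduced.

Fix any $\sigma\in(0,1)$ and let the broker carry $S\le T$ bits between rounds. Against an *adaptive* smooth adversary, which sees the mechanisms posted earlier, we prove that the minimax regret is $\tilde\Theta(T/\sqrt S)$. Regret $\tilde O(\sqrt T)$ against this adversary thus requires $\tilde\Omega(T)$ bits, although a good enough mechanism can be written down with $O(\sqrt T)$ bits.

The cost is lower when the market does not react to the broker. For smooth i.i.d. valuations and $S\le T^{1/3}$, the minimax regret is $\tilde\Theta(T/S)$. For an oblivious smooth adversary and any fixed $\beta\in(0,1)$, it lies between $\Omega(T/S)$ and $O(T/S^{1-\beta})$, provided that $T\ge S^{C/\beta^2}$ for an absolute constant $C$. The same bounds hold for the joint ads problem.

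## 1 Introduction

A broker stands between a seller and a buyer, each with a private value for one good. It commits to a truthful and individually rational mechanism, and keeps the difference between the two payments. In the repeated problem a new pair arrives in each of $T$ rounds, and the broker competes with the most profitable fixed mechanism.

Di Gregorio et al. [2025] show that the regret is $\tilde\Theta(\sqrt T)$ for i.i.d. valuations and linear for arbitrary ones. Di Gregorio et al. [2026] extend the $\tilde O(\sqrt T)$ rate to an oblivious $\sigma$-smooth adversary, which may change the distribution in every round but must keep its density below $1/\sigma$. Their algorithm, Hier-Mech, maintains weights on $2^{\Theta(\sqrt T)}$ mechanisms, and they ask whether its computational cost can be reduced.

We study the limits of such an improvement in terms of space. A learner can keep all its observations, suitably rounded, in $\tilde O(T)$ bits. On the other hand, the net of Di Gregorio et al. [2026] describes a sufficiently good mechanism with $O(\sqrt T)$ bits. Does the broker need to remember the data, or only about as much as the mechanism it is looking for?

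### 1.1 Our Results

We bound the minimax regret of learners that keep $S\le T$ bits between rounds. In the table, $\sigma\in(0,1)$ and $\beta\in(0,1)$ are fixed, and tildes hide powers of $\log S$.

| $\sigma$-smooth adversary | Lower bound | Upper bound |
|---|---|---|
| Adaptive | $\Omega(T/\sqrt S)$ (Theorem 1) | $\tilde O(T/\sqrt S)$ (Theorem 2) |
| Oblivious | $\Omega(T/S)$ (Theorem 3) | $O(T/S^{1-\beta})$ if $T\ge S^{C/\beta^2}$ (Theorem 4) |
| I.i.d. | $\Omega(T/S)$ (Theorem 3) | $\tilde O(T/S+T^{3/4}/S^{1/4})$ (Theorem 5) |

Our main result is the lower bound in the first row. The guarantee of Hier-Mech extends to adaptive adversaries, and Theorem 1 shows that any learner with this extended guarantee needs $\Omega(T/\log^2T)$ bits. At every memory size, it is optimal up to logarithms to record the observations until the memory is full and then start again.

The hard adversary is simple. It does not depend on the learner's code, and it sees neither the learner's memory nor its coins. Its densities can be taken within any fixed distance of the uniform one.

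Adaptivity is a real strengthening of the model of Di Gregorio et al. [2026], and Theorem 4 shows that Theorem 1 is false without it. For their oblivious adversary, the same theorem gives the tight rate $\tilde\Theta(T/S)$ once $\log T\ge C\log^3S$. Over long horizons, average regret $\varepsilon$ therefore costs $\tilde\Theta(1/\varepsilon)$ bits if the market ignores the broker and $\tilde\Theta(1/\varepsilon^2)$ bits if it reacts. We do not determine the memory needed for $\tilde O(\sqrt T)$ regret in the oblivious or i.i.d. model.

### 1.2 Technical Challenges

**One Mechanism Holds Too Few Bits.** At precision $1/K$, a mechanism is described by $O(K)$ bits, so counting mechanisms only gives $\Omega(T/S)$. To reach $T/\sqrt S$, we must force the learner to know $\Omega(K)$ unrelated mechanisms at once, although the benchmark is a single one.

**Payments Are Not Local.** Moving the boundary of the allocation region changes the payments of distant valuations. We first build a nearly uniform distribution with a square patch inside which all boundaries are equally profitable. We then hide one sign in each of the $K^2$ cells of the patch, using a perturbation that preserves both marginals. A sign affects profit only if the boundary passes through its cell.

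**Forcing the Learner to Move.** The adversary temporarily switches off every cell that a posted boundary has crossed. To keep up with the benchmark, the learner must exhibit $\Omega(K)$ new signs in each round, while a valuation reveals only $O(1)$ bits. Over $K/4$ rounds it exhibits $\Omega(K^2)$ bits, almost all of which must come from memory. Half of the cells are on at any time, so some fixed mechanism does well throughout.

**Small Memory without Stationarity.** With i.i.d. data, a dynamic program can estimate different columns of the grid at different times. Against an oblivious adversary, such estimates are not comparable. We instead treat a few crossing points of the boundary as bandit actions and learn the pieces between them recursively.

### 1.3 Additional Related Work

**Profit Maximization.** Aggarwal et al. [2024] study online learning for joint ads, and represent grid mechanisms as paths. Recent work on bilateral trade considers posted prices with limited feedback [Brüstle et al., 2026; Castiglioni et al., 2026]. Adaptive smooth adversaries are standard in online learning [Haghtalab et al., 2024; Block et al., 2022]. We know of no earlier memory lower bound for profit maximization in bilateral trade.

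**Experts with Bounded Memory.** Srinivas et al. [2022], Peng and Zhang [2023], and Peng and Rubinstein [2023] study memory for prediction with $n$ experts. The last two papers separate oblivious from adaptive adversaries and are the closest to ours. In particular, roughly $\sqrt n$ bits are necessary and sufficient for sublinear regret when the adversary sees the past actions [Peng and Rubinstein, 2023]. These lower bounds choose the experts' losses freely, whereas all our rewards come from one smooth valuation pair.

Invalidating past outputs to make an algorithm reveal its memory is a known idea from this literature and from robust streaming [Chakrabarti et al., 2022]. Our contribution is to realize it with Myerson payments and nearly uniform valuations, and to obtain a tight trade-off.

**Algorithmic Tools.** Our upper bounds use algorithmic chaining [Cesa-Bianchi et al., 2017], hierarchical bandits [Xu and Zhao, 2021], one learner per vertex for online routing [Awerbuch and Kleinberg, 2004], and small-space path recovery [Hirschberg, 1975].

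## 2 Model and Preliminaries

**Mechanisms.** We use the class $\mathcal M$ of Di Gregorio et al. [2026]. A mechanism $M$ is given by a closed region $A\subseteq[0,1]^2$ of valuations $v=(v_s,v_b)$. The region is *monotone*: it is preserved when $v_s$ decreases or $v_b$ increases. For $v\in A$, the buyer pays $q(v_s)=\min\{y:(v_s,y)\in A\}$ and the seller receives $p(v_b)=\max\{x:(x,v_b)\in A\}$. Thus
$$\mathsf{profit}(M,v)=\big(q(v_s)-p(v_b)\big)\mathbb 1\{v\in A\}\in[-1,1].$$

**Adversaries.** A distribution is $\sigma$-smooth if it has a density bounded by $1/\sigma$. In round $t$, the adversary picks such a distribution $\mathcal D_t$ and the learner picks $M^t$. Then $v^t$ is drawn from $\mathcal D_t$ and revealed.

An *adaptive* adversary chooses $\mathcal D_t$ as a function of $(M^s,v^s)_{s<t}$. An *oblivious* one fixes all the $\mathcal D_t$ in advance, and an *i.i.d.* one also makes them equal. In all three cases the regret is
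$$\sup_{M\in\mathcal M}\ \mathbb E\sum_{t=1}^T\big[\mathsf{profit}(M,v^t)-\mathsf{profit}(M^t,v^t)\big].$$

**Bounded Memory.** An $S$-bit learner has a state in $\{0,1\}^S$. It chooses $M^t$ from its state and updates the state after seeing $v^t$. Both steps may use the coins of the current round, and computation within a round is unrestricted. Our lower bounds also allow a free clock and a free read-only random tape. Our algorithms need neither.

We write $R^{\rm ad}\ge R^{\rm ob}\ge R^{\rm iid}$ for the minimax regrets of $S$-bit learners. Throughout, $2\le S\le T$ and $\sigma\in(0,1)$, and $c,C$ denote positive absolute constants.

**Grid Mechanisms.** For $K$ a power of two, divide $[0,1]^2$ into $K^2$ equal *tiles*. A $K$-grid mechanism trades on a union of tiles, and its boundary is a monotone lattice path with $2K$ edges. Let $\phi_K(M)$ trade on the tiles contained in the region of $M$.

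**Lemma 1** (Di Gregorio et al. [2026], Lemmas 1 and 2 and their proofs). *There are $\binom{2K}{K}\le4^K$ $K$-grid mechanisms. For every $M\in\mathcal M$ and every $\sigma$-smooth $v$,*
$$\mathbb E\,|\mathsf{profit}(M,v)-\mathsf{profit}(\phi_K(M),v)|\le \frac6{\sigma K}.$$

We also use the standard guarantee of Hedge on $n$ actions. If it has rate $\lambda$ and plays distributions $\pi_t$ against rewards $r_t$ with $\lambda\|r_t\|_\infty\le1$, then for every action $i$,
$$\sum_t\big(r_t(i)-\langle\pi_t,r_t\rangle\big)\le\frac{\ln n}{\lambda}+\lambda\sum_t\langle\pi_t,r_t^2\rangle.\tag{1}$$

## 3 The Hard Instances

In this section we use the coordinates $X=\frac12-v_s$ and $Y=v_b-\frac12$, both in $[-\frac12,\frac12]$. Allocation regions are then closed upwards and to the right. The profit of a trade is the sum of the two thresholds, $\frac12-p$ for $X$ and $q-\frac12$ for $Y$.

**A Flat Patch.** Put $\delta=(1-\sigma)/40$ and $I=[\frac14-\delta,\frac14+\delta]$, and call $P=I\times I$ the *patch*. Under the base distribution $\mathcal P_0$, the variables $X$ and $Y$ are independent, each with tail
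$$G(x)=\mathbb P(X\ge x)=\begin{cases}(\frac1{16}-\delta^2)/x,&x\in I,\\[2pt] \frac12-x,&x\notin I.\end{cases}$$
This function is continuous. The density $g=-G'$ equals $1$ outside $I$. On $I$ it lies in $[1/\kappa,\kappa]$, where $\kappa=\frac{1+4\delta}{1-4\delta}\le1+9\delta$. Hence
$$\tfrac12\le g(X)g(Y)\le1+21\delta.\tag{2}$$
Let $\Pi_0(M)$ be the expected profit under $\mathcal P_0$, and let $\Pi^\star=\sup_M\Pi_0(M)$.

**Lemma 2.** *Every mechanism whose region agrees with $\{X+Y\ge\frac12\}$ outside $P$ has $\Pi_0(M)=\Pi^\star$.*

*Proof.* The virtual value $\psi(x)=x-G(x)/g(x)$ is $0$ on $I$ and $2x-\frac12$ elsewhere. It satisfies $yG(y)=\int_y^{1/2}\psi g$. Apply this identity to each threshold, conditionally on the other coordinate, as in Myerson [1981]. This gives
$$\Pi_0(M)=\mathbb E\big[(\psi(X)+\psi(Y))\,\mathbb 1\{v\in A\}\big].$$
The sum $\psi(X)+\psi(Y)$ vanishes on $P$. Outside $P$ it has the sign of $X+Y-\frac12$. ∎

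**Hidden Signs.** For an integer $K$, divide $P$ into $K^2$ square *cells* of side $w=2\delta/K$. Index them by $(i,j)\in[K]^2$, in increasing order of $X$ and $Y$. For a cell $e$, let $\chi_e$ be $+1$ on its upper-right and lower-left quarters, $-1$ on its other two quarters, and $0$ outside $e$.

For $z\in\{-1,0,1\}^{K^2}$, let $\mathcal P_z$ have density
$$g(X)g(Y)+\delta\sum_ez_e\chi_e .$$
By (2), this is a probability density bounded by $1+22\delta\le1/\sigma$. Its ratio to the base density is at most $2$, so in nats
$$\mathrm{KL}(\mathcal P_z\,\|\,\mathcal P_0)\le1.\tag{3}$$
Define $a_e(M)=w^{-2}\int\chi_e(v)\,\mathsf{profit}(M,v)\,dv\in[-1,1]$ and $u=\delta w^2=4\delta^3/K^2$. The expected profit under $\mathcal P_z$ is
$$\Pi_z(M)=\Pi_0(M)+u\,\langle z,a(M)\rangle.\tag{4}$$
We say that $M$ *cuts* a square if the interior of the square meets both $A$ and its complement.

**Lemma 3** (Locality). *A mechanism cuts fewer than $2K$ cells, and $a_e(M)=0$ for every cell $e$ that it does not cut.*

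*Proof.* If the interior of cell $(i,j)$ meets $A$, then all cells $(i+k,j+k)$ with $k\ge1$ lie in $A$. So each of the $2K-1$ diagonals contains at most one cut cell.

Inside an uncut cell, the profit is either zero or a function of $X$ plus a function of $Y$. The function $\chi_e$ integrates to zero along almost every horizontal and vertical line, so $a_e(M)=0$. ∎

**Lemma 4** (Many Good Mechanisms). *For every $\theta\in\{\pm1\}^{K^2}$ there are mechanisms $M_{\theta,2},\dots,M_{\theta,2K}$ such that, whenever $z_e\in\{0,\theta_e\}$ for all $e$,*
$$\frac1{2K-1}\sum_{\ell=2}^{2K}\Pi_z(M_{\theta,\ell})\ \ge\ \Pi^\star+u\,\frac{|\{e:z_e\ne0\}|}{24K}.$$

*Proof.* Call the cells with $i+j=\ell$ the $\ell$-th *lane*. The region of $M_{\theta,\ell}$ is the closure of the union of:

- the set $\{X+Y\ge\frac12\}\setminus P$;
- all cells with $i+j>\ell$;
- the upper-right quarter of each cell $e$ in lane $\ell$ with $\theta_e=1$;
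- all but the lower-left quarter of each cell $e$ in lane $\ell$ with $\theta_e=-1$.

This region is monotone. Indeed, it is monotone within $P$. Points outside $P$ that lie north-east of a point of $P$ have $X+Y>\frac12$, and those that lie south-west of one have $X+Y<\frac12$. By Lemma 2, $\Pi_0(M_{\theta,\ell})=\Pi^\star$.

At a trading point inside $P$, both thresholds lie in $I$, so the profit is within $2\delta$ of $\frac12$. Let $e$ be in lane $\ell$. If $\theta_e=1$, then $a_e\ge\frac14(\frac12-2\delta)$. If $\theta_e=-1$, then
$$-a_e\ge\tfrac14\big[2(\tfrac12-2\delta)-(\tfrac12+2\delta)\big]=\tfrac14(\tfrac12-6\delta).$$
As $\delta\le\frac1{40}$, both cases give $\theta_ea_e\ge\frac1{12}$. Cells outside the lane are not cut. Every cell belongs to exactly one lane, so averaging (4) over $\ell$ proves the claim. ∎

## 4 The Adaptive Adversary

We bound the learner's correlation with the hidden signs through a standard inequality [cf. Russo and Zou, 2016]. Here $\mathrm I$ denotes mutual information in nats.

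**Lemma 5.** *Let $\theta$ be uniform on $\{\pm1\}^n$, and let $\alpha\in\mathbb R^n$ be a function of a random variable $Z$, with $\|\alpha\|_2^2\le V$. Then $\mathbb E\langle\theta,\alpha\rangle\le\sqrt{2V\,\mathrm I(\theta;Z)}$.*

*Proof.* For an independent copy $\theta'$ of $\theta$ and any $\lambda>0$, we have $\mathbb E\exp(\lambda\langle\theta',\alpha\rangle)\le\exp(\lambda^2V/2)$. The Donsker–Varadhan inequality gives $\lambda\,\mathbb E\langle\theta,\alpha\rangle\le\mathrm I(\theta;Z)+\lambda^2V/2$. Optimize over $\lambda$. ∎

**The Adversary.** Let $K=2\cdot10^5\lceil\sqrt S\rceil$, and split time into *windows* of $K/4$ rounds, the last of which may be shorter. The adversary holds a vector $\theta\in\{\pm1\}^{K^2}$. In round $t$ it uses $\mathcal P_{z^t}$, where
$$z^t_e=\begin{cases}0&\text{if a mechanism posted earlier in the current window cut }e,\\ \theta_e&\text{otherwise.}\end{cases}$$

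**Theorem 1.** *Against adaptive $\sigma$-smooth adversaries, for all $2\le S\le T$,*
$$R^{\rm ad}\ge c\,(1-\sigma)^3\,\frac T{\sqrt S}.$$

*Proof.* Draw $\theta$ and a lane $\ell$ uniformly and independently. We bound the expected regret against $M_{\theta,\ell}$ from below. To do so, we may condition on all the learner's coins and treat it as deterministic.

*The benchmark.* By Lemma 3, at most $2K\cdot K/4=K^2/2$ cells are off in any round. Lemma 4 then shows that the expected total profit of $M_{\theta,\ell}$ is at least
$$T\,\Pi^\star+u\,TK/48.\tag{5}$$

*The learner in one window.* By (4), the learner's expected total profit is at most
$$T\,\Pi^\star+u\,\mathbb E\sum_t\langle z^t,a(M^t)\rangle .$$
Fix a window of $k$ rounds. Set $\alpha_e=a_e(M^t)$, where $t$ is the first round of the window in which $M^t$ cuts $e$, and set $\alpha_e=0$ if there is no such round. Before that round $a_e$ is zero, and after it $z_e$ is zero. Therefore
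$$\sum_{t\text{ in the window}}\langle z^t,a(M^t)\rangle=\langle\theta,\alpha\rangle,\qquad\|\alpha\|_2^2\le2Kk.$$

Let $Z$ consist of the state at the start of the window and the valuations in the window. It determines the mechanisms of the window, and hence $\alpha$.

The state carries at most $S$ nats about $\theta$. Given $\theta$, this state, and the earlier valuations of the window, $v^t$ has law $\mathcal P_{z^t}$. Conditional mutual information is at most the expected divergence from any fixed law, so by (3) each valuation adds at most one nat. Thus $\mathrm I(\theta;Z)\le S+K$.

Moreover, $Z$ is a function of $v^1,\dots,v^T$, and the same argument gives $\mathrm I(\theta;Z)\le T$. With $J=\min\{S+K,T\}$, Lemma 5 yields $\mathbb E\langle\theta,\alpha\rangle\le\sqrt{4KkJ}$.

*Summing over windows.* There are at most $1+4T/K$ windows, and their lengths sum to $T$. By Cauchy–Schwarz,
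$$\mathbb E\sum_{t=1}^T\langle z^t,a(M^t)\rangle\le\sqrt{4KJT+16JT^2}\le T\sqrt{20K+16S}\le\frac{TK}{96}.$$
The last step uses $K^2/96^2\ge21K\lceil\sqrt S\rceil\ge20K+16S$.

Comparing with (5), the expected regret is at least $uTK/96=\delta^3T/(24K)$. This remains true after averaging over the learner's coins. So some fixed pair $(\theta,\ell)$ attains it, and the values of $\delta$ and $K$ give the theorem. ∎

For the matching upper bound, we restart a version of Hier-Mech whose weights are determined by the observed tiles. The analysis is that of Di Gregorio et al. [2026]. We repeat it to check that it allows adaptivity.

**Theorem 2.** *Against adaptive $\sigma$-smooth adversaries, for all $2\le S\le T$,*
$$R^{\rm ad}\le\frac C\sigma\cdot\frac{T\log^{3/2}S}{\sqrt S}.$$

*Proof.* We may assume $S\ge8$. Let $H$ be the largest integer with $2H4^H\le S$, and put $K=2^H$. We restart every $K^2$ rounds.

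Form a tree whose level $h\le H$ consists of the $2^h$-grid mechanisms, with parents given by $\phi_{2^{h-1}}$. The mechanism that always trades has profit $-1$. We discard it, both from the tree and as a benchmark, which leaves a single root.

Each node maintains a distribution on the leaves below it. Its reward in round $t$ is the mean profit of that distribution at $v^t$. A node at level $h<H$ mixes the distributions of its children by Hedge on their rewards, with rate $\lambda_h=2^h/K\le\frac12$. The learner samples from the distribution at the root.

Consider a node $M$ at level $h$. Subtracting $\mathsf{profit}(M,v^t)$ from the rewards of its children does not change its weights, and leaves values in $[-2,2]$. Given the past, all weights are fixed and $v^t$ is $\sigma$-smooth. By Lemma 1, each shifted reward therefore has conditional second moment at most $12\cdot2^{-h}/\sigma$. By (1), over at most $K^2$ rounds the expected regret of $M$ against any fixed child is at most
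$$\frac{2^{h+1}\ln4}{\lambda_h}+\lambda_hK^2\,\frac{12\cdot2^{-h}}\sigma\le\frac{15K}\sigma.$$
Sum along the path to the approximation of the benchmark, and add the discretization error $6K/\sigma$. Each run has regret at most $21HK/\sigma$. There are at most $2T/K^2$ runs, and $K^2>S/(8H+8)$, which gives the stated bound.

Almost surely, the profit of every leaf depends only on the tile containing $v^t$. The learner therefore stores only the list of tiles seen in the current run, and recomputes the weights in each round. This takes at most $2HK^2\le S$ bits. ∎

## 5 Adversaries That Do Not React

If the cells are never switched off, the same instances give a weaker bound. The rest of this section shows that it is nearly tight over long horizons.

**Theorem 3.** *For $\sigma$-smooth i.i.d. valuations, $R^{\rm iid}\ge c\,(1-\sigma)^3\,T/S$.*

*Proof.* Take $K=96^2S$ and use $\mathcal P_\theta$ in every round, with $\theta$ uniform. By Lemma 4, a random $M_{\theta,\ell}$ earns at least $\Pi^\star+uK/24$ per round.

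Condition on the learner's coins. Then $a(M^t)$ is a function of an $S$-bit state and has squared norm at most $2K$. Lemma 5 gives $\mathbb E\langle\theta,a(M^t)\rangle\le2\sqrt{KS}=K/48$. By (4), the expected regret is at least $uTK/48=\delta^3T/(12K)$. ∎

### 5.1 The Oblivious Adversary

Fix integers $b\ge2$ and $d\ge1$, and put
$$\gamma=\frac1{d\,b^{2d}},\qquad N_0=\frac{64b^3}{\gamma^4},\qquad N=\frac{b^{d+1}N_0^d}{\gamma^2}=b^{O(d^2)}.$$

**Lemma 6** (A Small Bandit Algorithm). *There is a bandit algorithm for $b^d$ arms that uses $O(bd^3\log b)$ bits and has the following guarantee. For every $n$ and every fixed sequence of $n$ reward vectors with entries in $[0,1]$, its expected regret is at most $d\gamma n+N_0^d$.*

*Proof.* By unbiased random rounding, we may assume that the rewards are bits.

First consider $b$ arms and $N_0$ steps, with one integer counter per arm. With probability $\gamma/2$, pull a uniform arm and add its reward to its counter. Otherwise, pull an arm drawn from Hedge on the counters, with rate $\sqrt{\ln b/N_0}$. The expected vector of increments is $\gamma/(2b)$ times the reward vector. By (1), the regret is at most
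$$\frac\gamma2N_0+\frac{2b}\gamma\cdot2\sqrt{N_0\ln b}\le\gamma N_0.$$

For $b^k$ arms, split them into $b$ equal groups and apply this algorithm to the groups. Pulling a group means running a fresh algorithm for its $b^{k-1}$ arms for $N_0^{k-1}$ steps. The reward of the pull is the average reward of that run, randomly rounded. If we draw the coins of all potential runs in advance, the group rewards form a fixed sequence. By induction, the regret over $N_0^k$ steps is at most $k\gamma N_0^k$.

Take $k=d$ and restart every $N_0^d$ steps. Only one run per level is active at a time. It stores $O(b)$ integers of $O(d^2\log b)$ bits each. ∎

**Mechanisms as Paths.** Let $K$ be the largest power of two with $2K\le b^d$. We assign rewards to the edges of the $K$-grid, in the coordinates $(v_s,v_b)$.

- A horizontal edge at height $y$ earns $y$ if $v$ lies in its column and above it.
- A vertical edge at abscissa $x$ earns $-x$ if $v$ lies in its row and to its left.

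All other rewards are zero. For $v$ off the grid lines, the profit of a grid mechanism is the total reward of its boundary path. Every subpath has total reward in $[-1,1]$.

**Lemma 7** (Recursive Routing). *Let $\varepsilon_0=0$ and $\varepsilon_j=b\,\varepsilon_{j-1}+5bd\gamma$. Let $0\le j\le d$, and let the grid vertices $o,o'$ be joined by a monotone path of length at most $b^j$. There is a learner that plays $o$–$o'$ paths for $N^j$ rounds and uses $O(j\,b^{j+2}d^3\log b)$ bits. On every fixed sequence of valuations off the grid lines, its expected regret is at most $\varepsilon_jN^j$.*

*Proof.* For $j=0$ there is only one path, so let $j\ge1$.

*The learner.* Consider the vertices on $o$–$o'$ paths whose distance from $o$ is a multiple of $b^{j-1}$. Arrange them in layers by distance, with $o'$ as the final layer. Let $V$ be the set of these vertices other than $o'$. It has at most $b$ layers, and $|V|\le b^{j+1}$.

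Each $x\in V$ can reach at most $b^{j-1}+1\le b^d$ vertices of the next layer. Give $x$ a copy $\mathcal B_x$ of the algorithm of Lemma 6, with these vertices as arms, repeated if necessary. Rescale its rewards to $[-1,1]$.

Time is divided into $N$ epochs of $N^{j-1}$ rounds. Each epoch proceeds as follows.

1. With probability $\gamma$, choose a uniform $x\in V$ to *train*. Otherwise set $x=o$ and train nothing.
2. Starting at $x$, repeatedly draw an arm from the bandit at the current vertex and move there, until $o'$ is reached.
3. Run a fresh level-$(j-1)$ learner on each resulting link. Use a fixed path from $o$ to $x$.
4. If $x$ is being trained, give $\mathcal B_x$ the average reward per round earned between $x$ and $o'$. Every bandit that is not being trained keeps its previous state.

*Regret.* For the analysis, in each epoch $k$ draw an arm $y_k(x)$ at every vertex, and run a fresh learner on every link $(x,y)$. Let $R_k(x,y)$ be the average reward of that run. Define
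$$W_k(o')=0,\qquad Q_k(x,y)=R_k(x,y)+W_k(y),\qquad W_k(x)=Q_k(x,y_k(x)).$$
All these values lie in $[-1,1]$. When $x$ is trained, its bandit receives $W_k(x)$.

Fix $x$. Condition on the training schedule, the coins of the link learners, and the coins of the bandits in later layers. This determines the vectors $Q_k(x,\cdot)$, because the feedback to a bandit never depends on earlier layers. So $\mathcal B_x$ faces a fixed reward sequence in its training epochs, and Lemma 6 applies.

Without the conditioning, $x$ is trained in epoch $k$ with probability $\rho=\gamma/|V|$, independently of $Q_k(x,\cdot)$ and $W_k(x)$. Hence, for every arm $y$,
$$\rho\;\mathbb E\sum_{k=1}^N\big[Q_k(x,y)-W_k(x)\big]\le2d\gamma\rho N+2N_0^d\le4d\gamma\rho N.$$

Let a benchmark path cross the layers at $o=x_0,x_1,\dots,x_m=o'$, where $m\le b$. Summing the last inequality over its links, the $W$ terms telescope:
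$$\mathbb E\sum_{k=1}^N\Big[\sum_{i<m}R_k(x_i,x_{i+1})-W_k(o)\Big]\le4bd\gamma N.$$
By induction, the learners on these links together lose at most $b\,\varepsilon_{j-1}$ per round against the benchmark. Our learner earns $W_k(o)$ per round except in training epochs, which cost at most $2\gamma\le bd\gamma$ per round in expectation. The total is at most $\varepsilon_j$ per round.

*Memory.* At most $b$ link learners are active at a time. The bandits, the current links, a clock and an exact reward counter take $O(b^{j+2}d^3\log b)$ further bits. The bound follows by induction. ∎

**Theorem 4.** *Against oblivious $\sigma$-smooth adversaries, the following hold.*

1. *For every $\beta\in(0,1)$ there is $C_\beta$ such that $R^{\rm ob}\le C_\beta\,T/(\sigma S^{1-\beta})$ whenever $T\ge S^{C/\beta^2}$.*
2. *$R^{\rm ob}\le C\,T\log^4S/(\sigma S)$ whenever $\log T\ge C\log^3S$.*

*Proof.* Apply Lemma 7 to the whole grid with $j=d$, and restart every $N^d=b^{O(d^3)}$ rounds. The valuations are independent of the learner's coins, so we may condition on them. We have $\varepsilon_d\le10d\gamma b^d=10/b^d$. By Lemma 1, discretization costs at most $24/(\sigma b^d)$ per round. An unfinished last run costs at most $2N^d$.

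Thus $O(b^{d+2}d^4\log b)$ bits give regret $O(T/(\sigma b^d))$ whenever $T\ge b^{Cd^3}$.

For the first claim, take $d=\lceil3/\beta\rceil$ and $b=\lfloor S^{1/(d+3)}\rfloor$. If $S$ is large in terms of $\beta$, the memory is at most $b^{d+3}\le S$, and $b^d\ge2^{-d}S^{1-\beta}$. For the second claim, take $b=2$ and the largest $d$ that fits in memory, so that $2^d\ge cS/\log^4S$. In both cases, the remaining small values of $S$ are covered by the trivial bound $2T$. ∎

### 5.2 I.I.D. Valuations

Stationarity allows much shorter horizons. We estimate the grid a few columns at a time.

**Lemma 8.** *Let $K=2^H\ge2$ and $1\le m\le K$. From $(H+1)\lceil K/m\rceil K^2$ i.i.d. $\sigma$-smooth valuations, a learner with $O(KmH)$ bits can compute a $K$-grid mechanism whose expected profit is within $CH^{5/2}/(\sigma K)$ of optimal.*

*Proof.* Index the tiles by column $i$ (seller) and row $j$ (buyer). For $v$ inside tile $(i,j)$, define $\omega_e(v)$ to be:

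- $(j-1-i)/K$ if $e=(i,j)$;
- $-1/K$ if $e=(i,j')$ with $j'<j$, or $e=(i',j)$ with $i'>i$;
- $0$ otherwise.

By monotonicity and the payment rule, a grid mechanism with tile set $A$ has profit $\sum_{e\in A}\omega_e(v)$.

*One sweep.* Process the columns from left to right in batches of $m$. For each batch, use $K^2$ fresh valuations to estimate $\mathbb E\,\omega_e(v)$ for its tiles by empirical means. Let $\mathrm{Err}$ be the largest absolute error in the resulting profit estimate of any grid mechanism.

For a dyadic square $B$ of side $2^{-h}$,
$$\sum_{e\subseteq B}|\omega_e(v)|\le\mathbb 1\{v\in B\}+2\cdot2^{-h}.$$
The total error on $B$ is therefore a sum of independent centered terms, each at most $6/K^2$ in absolute value. Summing over batches, its variance is at most
$$K^{-2}\,\mathbb E\Big(\sum_{e\subseteq B}|\omega_e(v)|\Big)^2\le\frac{10\cdot4^{-h}}{\sigma K^2}.$$
By Bernstein's inequality and a union bound, the largest absolute error among the $4^h$ such squares has expectation $O\big(2^{-h}\sqrt{H/\sigma}/K+H/K^2\big)$.

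A grid region is the union of its maximal dyadic squares. At most $3\cdot2^h$ of them have side $2^{-h}$. Indeed, for $h\ge1$ their parents are cut, and the argument of Lemma 3 allows at most $2^h$ cut parents. Summing over $h\le H$ gives
$$\mathbb E\,\mathrm{Err}=O\big(H^{3/2}/(\sqrt\sigma K)\big).$$

*Recovering a mechanism.* A grid mechanism is a nondecreasing sequence of $K$ boundary heights. We make sweeps $h=0,\dots,H$. Sweep $h$ fixes the heights in the columns that are odd multiples of $K/2^h$. It takes them from a maximizer of its own estimated profit, among the mechanisms that respect the heights already fixed.

This maximization splits into independent segments between fixed columns, each containing one new column. Within a segment, a left-to-right dynamic program keeps two numbers for each current height. These are the best value of a prefix ending there, and the height of that prefix in the new column. Each batch of estimates is discarded after use, so $O(KmH)$ bits suffice.

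Each sweep lowers the best true profit among the remaining mechanisms by at most $2\,\mathrm{Err}$. Adding the discretization error from Lemma 1 completes the proof. ∎

**Theorem 5.** *For $\sigma$-smooth i.i.d. valuations and all $2\le S\le T$,*
$$R^{\rm iid}\le\frac{C\log^C(2S)}\sigma\left(\frac TS+\frac{T^{3/4}}{S^{1/4}}\right).$$
*In particular, $R^{\rm iid}=\tilde\Theta(T/S)$ for fixed $\sigma$ and $S\le T^{1/3}$.*

*Proof.* Let $s=\lfloor cS/\log S\rfloor$. We may assume $s\ge2$. Run Lemma 8 for $K=2,4,8,\dots$ as long as $K\le s$, with $m=\min\{K,\lfloor s/K\rfloor\}$. Always post the most recently computed mechanism, starting from an arbitrary one. For small enough $c$, this fits in $S$ bits.

Stage $K$ lasts $\tilde O(K^2+K^4/s)$ rounds and has regret $\tilde O(1/(\sigma K))$ per round. Moreover,
$$\frac{\min\{K^2,T\}}K\le\sqrt T\le\frac{T^{3/4}}{s^{1/4}},\qquad\frac{\min\{K^4/s,T\}}K\le\frac{T^{3/4}}{s^{1/4}}.$$
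There are $O(\log S)$ stages, and the rounds after the last stage cost $\tilde O(T/(\sigma s))$. This proves the upper bound. When $S^3\le T$, its first term dominates and matches Theorem 3. ∎

## 6 The Joint Ads Problem

In joint ads, two buyers with values in $[0,1]$ are served together or not at all. Allocation regions are closed upwards and to the right, and the revenue is the sum of the two threshold payments.

**Corollary 1.** *Theorems 1–5 hold for revenue maximization in joint ads, under the same assumptions and with different constants.*

*Proof.* For the upper bounds, use the reduction in Theorem 2 of Di Gregorio et al. [2026]. It feeds a bilateral trade learner the valuation $(\frac{1-v_1}2,\frac{1+v_2}2)$ and pulls back the region that the learner posts. This replaces $\sigma$ by $\sigma/4$ and at most doubles the regret. The comparison holds round by round, uses no memory, and preserves the type of adversary.

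For the lower bounds, condition $\mathcal P_z$ on the quadrant $\{X,Y\ge0\}$, which has probability $\frac14$, and take $(2X,2Y)$ as the buyers' values. The density takes the same values as before, so smoothness and (3) still hold. Joint ads mechanisms correspond to bilateral trade mechanisms that trade only in this quadrant, and their expected revenue is $8\Pi_z$. Every $M_{\theta,\ell}$ is of this kind. The proofs of Theorems 1 and 3 therefore apply, with all profits multiplied by $8$. ∎

## 7 Conclusion and Future Directions

Against an adaptive smooth adversary, the memory needed for the guarantee of Hier-Mech is linear in $T$, up to logarithms. Over long horizons, an adversary that reacts to the posted mechanisms squares the memory needed for a given average regret.

Two questions remain. The first is the memory needed for $\tilde O(\sqrt T)$ regret against an oblivious adversary, or even on i.i.d. valuations, which our results place between $\tilde\Omega(\sqrt T)$ and $\tilde O(T)$. The second is whether Theorem 1 survives when the adversary observes only the realized trades and payments.
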